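# The Limits of Pooling Liquidity Pools: Tight Bounds against Traders Who Split Their Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Global Market Maker (GMM) of Bagnulo, Hernando-Veciana and Smyrniotis prices each swap using the reserves of all Automated Market Makers (AMMs), in order to reduce impermanent losses, arbitrage and sandwich attacks. We determine how much protection this approach can give when traders choose their swaps strategically, for fee-free, two-asset AMMs that start at a common price. Against an informed trader with $k$ swaps, the GMM saves a fraction $O(1/k^2)$ of the constant product impermanent loss. We find the exact value for two AMMs and the sharp asymptotic constant for any number of equal AMMs. Among algorithms that are trade preserving and never lower an AMM's product of reserves, the best possible saving is of order $1/k$, and we find its constant. For orders no larger than the largest pool and attackers with unlimited swaps, we also compute the smallest sandwich profit that such an algorithm can enforce. The GMM achieves less than a quarter of the possible reduction. A simple modification of the GMM with rebalancing attains both optima.

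**Keywords:** Automated Market Makers (AMMs) · Global Market Maker (GMM) · Order Splitting · Sandwich Attacks · Impermanent Loss · Lower Bounds.

## 1 Introduction

The same pair of crypto assets is often traded in several AMMs. When each runs the Constant Product Market Maker (CPMM) algorithm, it reacts only to its own trades. Arbitrageurs profit from the resulting price differences, and informed traders profit from each outdated price in turn.

Bagnulo, Hernando-Veciana and Smyrniotis (2025), henceforth BHS, propose a remedy that needs no external oracle. Their GMM returns the smaller of two amounts: the CPMM quote from the AMM's own reserves and the CPMM quote from the aggregate reserves. They prove that no cycle of swaps is profitable. They also report large reductions in impermanent losses and sandwich profits, computed for particular strategies with two swaps.

This paper asks how much of this protection survives when the strategy is chosen optimally, and how much any other algorithm could provide. Throughout, there are no fees and the AMMs start at a common price.

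Our starting point is that the two quotes of the GMM coincide when a swap carries the price of one AMM across that of the others to its mirror image. Such a swap earns the AMMs nothing. A trader can therefore pay once to open a small price gap, and then make the AMMs leapfrog one another for free. This has two consequences.

- **Impermanent losses.** With two equal AMMs and a small price change, the benchmark strategy of BHS leaves a saving of 25% of the total CPMM loss. The best two swaps leave 10%, and the best ten leave 0.28%. With $n$ AMMs of any sizes, $2n$ swaps leave less than $1/12$, and the saving is $O(n^2/k^2)$ for $k$ swaps.
- **Arbitrage.** An attacker who sees a pending order, no larger than the largest pool, can recover more than three quarters of the arbitrage profit that the order would create under the CPMM. This holds even if the order tolerates no slippage. With two AMMs, two swaps suffice.

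We then consider all *admissible* algorithms: those that never lower an AMM's product of reserves and always offer a single order terms as good as the CPMM after arbitrage. Let $\alpha$ be the share of the largest AMM. In the limit of small price changes, no admissible algorithm saves more than the fraction
$$\frac{1-\alpha}{1-\alpha+\alpha k}$$
of the impermanent loss. We also obtain an exact lower bound on the profit of a sandwich attacker with unlimited swaps. For an order that withdraws 1% of the largest pool, every admissible algorithm leaves at least 99% of the profit of the ordinary CPMM sandwich.

Finally, we show that both bounds are tight. It suffices to change one denominator in the GMM formula and to rebalance before each swap.

Section 2 discusses earlier work. Section 3 sets out the model and analyses the GMM. Section 4 proves the bounds for admissible algorithms, and Section 5 gives the algorithm that attains them. Section 6 reports numerical values and Section 7 concludes.

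## 2 Literature Review

This paper belongs to the literature on coordinating fragmented AMMs. Zhou, Qin and Gervais (2021) build routing and arbitrage into the AMM. Lee (2023) characterises arbitrage-free markets by increasing invariants, a role played here by the aggregate product of reserves. Devorsetz and Herlihy (2026) show that direct transfers between pools can remove arbitrage without lowering any pool's liquidity. The closest work is BHS, from whom we take the GMM, trade preservation and rebalancing at the global price. To our knowledge, neither the worst case of the GMM nor the optimum over trade preserving algorithms was known.

A second strand studies losses to informed traders. Milionis et al. (2022) relate these losses to the marginal depth of an AMM. Canidio and Fritsch (2023) observe that splitting an order into many small ones reduces their function-maximizing AMM to the CPMM, which motivates batching. Our Proposition 2 uses the same idea, and for two equal AMMs our cap is initially their price applied to the aggregate reserves. What we add is the leapfrogging strategy, which converges quadratically faster, and the sharp constants. Amini and Feinstein (2026) quantify losses and sandwich attacks when an external oracle enters the price. In our setting the trader also controls the signal.

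A third strand concerns sandwich attacks. Zhou et al. (2021), Heimbach and Wattenhofer (2022) and Bartoletti, Chiang and Lluch-Lafuente (2022) derive optimal attacks on the CPMM, so the CPMM formulas below serve only as a baseline. Ferreira and Parkes (2023) and Li, Shi and Zhang (2026) prove impossibility results for sequencing rules and batch mechanisms. Our bounds concern pricing rules that execute orders one at a time.

## 3 Our Benchmark: The Global Market Maker (GMM)

There are $n\ge2$ AMMs with reserves $(x_i,y_i)$ of assets $X$ and $Y$, and aggregate reserves $(x,y)$. We choose units so that initially $x_i=y_i=w_i>0$ and $\sum_i w_i=1$. Let
$$\alpha=w_1=\max_i w_i,\qquad \beta=\frac{1-\alpha}{\alpha}.$$
Traders have no budget constraint, and liquidity is neither deposited nor withdrawn. We describe orders that send $X$; orders that send $Y$ are symmetric.

Write $x_i=L_ie^{\theta_i}$ and $y_i=L_ie^{-\theta_i}$. We call $L_i$ the *depth* and $\theta_i$ the *position* of AMM $i$. Define $(L,\theta)$ in the same way from the aggregate reserves, and $(L_{-i},\theta_{-i})$ from the total reserves of the AMMs other than $i$. Let $K=xy=L^2$. A state is *balanced* if all positions are equal. Direct expansion gives, for every real $u$,
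$$\frac{xe^{-u}+ye^{u}}2=L\cosh(\theta-u)=\sum_iL_i\cosh(\theta_i-u),\tag{1}$$
and
$$L^2=L_i^2+L_{-i}^2+2L_iL_{-i}\cosh(\theta_i-\theta_{-i}).\tag{2}$$
Taking $u=\theta$ shows that $L\ge\sum_iL_i$. The same holds for any subset of the AMMs.

The CPMM quote of AMM $i$ for an order $\Delta$ is $y_i\Delta/(x_i+\Delta)$. It increases with the depth and strictly decreases with the position. A CPMM holding a fraction $s$ of the aggregate reserves would quote
$$q_s(\Delta)=\frac{y\Delta}{x+\Delta/s}.$$
With $t=\Delta/x$, paying this quote raises the aggregate product by
$$(x+\Delta)\big(y-q_s(\Delta)\big)-K=\frac{1-s}{s}\,\Delta\,q_s(\Delta)=K\,\frac{(1-s)t^2}{s+t}.\tag{3}$$

**Definition (BHS):** Under the *GMM*, each AMM returns the minimum of its CPMM quote and $q_1(\Delta)$.

BHS compare terms of trade with those of the CPMM after arbitrage has brought every AMM to the position $\theta$. The best CPMM quote is then $q_a(\Delta)$ with $a=\max_iL_i/L$. We call it the *reference quote*.

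**Definition:** A *global algorithm* sets the quotes of all AMMs. It may use all reserves and the trading history, and it may transfer reserves between AMMs. It is *admissible* if:

- (i) no depth $L_i$ ever falls;
- (ii) it is *trade preserving*: at every state and for every order, some AMM returns at least the reference quote.

These conditions follow BHS. Their Proposition 2 obtains (i) for swaps from non-exploitability, trade preservation and regularity assumptions. The GMM satisfies (i) but can fail (ii). They add a rebalancing step, triggered only when all quotes are below the reference quote, to obtain (ii).

The next two propositions describe the moves from which all our strategies are built.

**Proposition 1.** *Under the GMM:*

*(a) No swap lowers $L$ or any $L_i$.*

*(b) A move of AMM $i$ at constant depth is a GMM swap if it does not lower $L$, or equivalently, if it does not reduce $|\theta_i-\theta_{-i}|$.*

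*(c) From a balanced state, every state with the same depths $L_i$ and the same aggregate position can be reached with at most $n$ swaps.*

*Proof.* The CPMM quote preserves $L_i$ and $q_1$ preserves $L$, which gives (a). A move at constant depth that does not lower $L$ has a CPMM quote of at most $q_1$. Together with (2), this gives (b).

For (c), rescale the units so that the common position is zero. The target positions then satisfy $\sum_jL_j\sinh\theta_j^*=0$. We move each AMM once, directly to its target. At every stage $x-y$ is the sum of $2L_j\sinh\theta_j^*$ over the AMMs already moved.

If $x>y$, some unmoved AMM $j$ has $\theta_j^*<0$. Since $x_j=y_j$, we have $\theta_{-j}>0$, so (b) allows its move. The case $x<y$ is symmetric. If $x=y$, every unmoved AMM has $\theta_j=\theta_{-j}=0$, and any of them can be moved. ∎

**Proposition 2.** *Under the GMM or any admissible algorithm, a trader can multiply $x$ (or $y$) by any $\lambda\ge1$ with $N$ swaps that raise $K$ by at most $O(1/N)$ as $N\to\infty$. The bound is uniform over reachable states and factors with $K$ and $\lambda$ bounded.*

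*Proof.* The best quote is at least $q_{w/L}$, where $w=\alpha$ for an admissible algorithm and $w=\min_iw_i$ for the GMM. The first claim follows from (i) and (ii). For the second, some AMM has $\theta_j\le\theta$ and $L_j\ge w$, so both its CPMM quote and $q_1$ are at least $q_{w/L}$.

By (3), sending $tx$ to the best AMM leads to a product $K'$ with
$$K'-K\le K\,t^2\left(\frac{\sqrt K}{w}-1\right).\tag{4}$$
Take $t=\lambda^{1/N}-1=O(1/N)$. While $K$ exceeds its starting value by at most one, each swap adds at most $O(1/N^2)$. For large $N$ this remains the case for all $N$ swaps. ∎

### 3.1 Impermanent Losses

Suppose that the market price of $X$ falls from $1$ to $e^{-2T}$, with $T>0$. A rise is symmetric. By (1), the value of all reserves at the new price is $2e^{-T}W$, where
$$W=L\cosh(\theta-T).$$
An informed trader maximises profit by minimising $W$. Let $W_k$ be the infimum of $W$ over strategies with at most $k\ge 1$ swaps.

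Without trade, $W=\cosh T$. Under the CPMM, moving every AMM to $T$ gives $W=1$. The *fraction of the total CPMM impermanent loss that is saved* is therefore
$$S_k=\frac{W_k-1}{\cosh T-1}.$$
We write $\gamma(T)=T^2/(2\cosh T-2)$, which tends to one as $T\to0$. The power series of $\cosh$ gives
$$\cosh z-1\ge \frac{z^2}2\ \text{ for all }z,\qquad \cosh z-1\le\frac{z^2}{T^2}(\cosh T-1)\ \text{ for }|z|\le T.\tag{5}$$

> **Toy example - Part 1: Leapfrogging.**
>
> Two AMMs hold 100 ETH and 400,000 UST each, and the price falls from 4,000 to 3,000 UST/ETH. Under the CPMM they lose 14,360 UST in total. In the ideal benchmark of BHS, the trader moves first one AMM and then the other to the new price. The GMM then saves 3,585 UST.
>
> Suppose instead that the trader sends 9.014 ETH to AMM 2, receiving 33,074 UST, and then 18.840 ETH to AMM 1, receiving 63,413 UST. The two quotes of the GMM coincide on the second swap, and the saving is only 1,434 UST. The ideal benchmark is thus not the worst case, even with two swaps.

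**Proposition 3.** *For two AMMs using the GMM, every $T>0$ and every $k\ge1$,*
$$W_k=\min_{d\ge0}\Big\{\alpha\cosh(T-kd)+(1-\alpha)\cosh\big(T-(k-1)d\big)\Big\}.$$
*Consequently $\gamma(T)\,\bar S_k\le S_k\le\bar S_k$, where*
$$\bar S_k=\frac{\alpha(1-\alpha)}{\alpha k^2+(1-\alpha)(k-1)^2}.$$

*Proof.* Fix $d\ge0$. Let the trader alternate between the AMMs, ending with AMM 1, and let the $j$-th swap move its AMM to position $jd$. The first swap opens a gap $d$ and each later swap preserves it, so all are GMM swaps by Proposition 1(b).

By (1), the final value $W(d)$ is the expression in braces. By (1) and (2), the final aggregate depth $L(d)$ and position $\theta(d)\ge(k-1)d$ satisfy
$$L(d)^2=\alpha^2+(1-\alpha)^2+2\alpha(1-\alpha)\cosh d,$$
$$L(d)\cosh\big(\theta(d)-(k-1)d\big)=1-\alpha+\alpha\cosh d.$$

Now take any strategy with at most $k$ swaps, ending at $(L,\theta)$, and choose $d$ with $L(d)=L$. By Proposition 1(a) and (2), the gap between the two positions never exceeded $d$. Hence each swap raised the larger position by at most $d$. An AMM $b$ not used in the last swap therefore ends with $\theta_b\le(k-1)d$.

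Let $a$ be the other AMM. Expanding $L_a^2=(x-x_b)(y-y_b)$ gives
$$2L\cosh(\theta-\theta_b)=L_b+\frac{L^2-L_a^2}{L_b}\le w_b+\frac{L^2-w_a^2}{w_b}=2(w_b+w_a\cosh d).$$
The inequality uses $L_a\ge w_a$, $\;w_b\le L_b\le L-w_a$, and the fact that $z+(L^2-w_a^2)/z$ decreases on $(0,L-w_a]$. The right side is at most $2(1-\alpha+\alpha\cosh d)$. It follows that $\theta\le\theta(d)$.

If $\theta(d)\le T$, then $W\ge L\cosh(T-\theta(d))=W(d)$. Otherwise, continuity gives $d'<d$ with $\theta(d')=T$, and $W\ge L\ge L(d')=W(d')$. This proves the formula.

Finally, the minimum of $\alpha(T-kd)^2+(1-\alpha)(T-(k-1)d)^2$ is $T^2\bar S_k$, attained at a positive $d$. Writing $Q=\alpha k^2+(1-\alpha)(k-1)^2$, the two differences there are $-T(1-\alpha)(k-1)/Q$ and $T\alpha k/Q$. Both lie in $[-T,T]$, so (5) gives the two bounds. ∎

With more AMMs, the trader can arrange the positions so that every AMM jumps in turn by the same distance without changing any depth.

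**Proposition 4.** *Consider $n$ AMMs using the GMM, and any $T>0$. For arbitrary sizes, $k\ge2n$ and $R=\lfloor k/n\rfloor-1$,*
$$S_k\le\frac{n^2-1}{12\,(nR)^2}.$$
*For equal sizes and every $k\ge1$,*
$$S_k\ge\gamma(T)\,\frac{n^2-1}{12\,(k+2n)^2},$$
*and $k^2S_k\to\gamma(T)(n^2-1)/12$ as $k\to\infty$.*

*Proof.* We start with the upper bound. Let $D=T/R$. Choose $\Lambda>0$ and $\varphi_1,\dots,\varphi_n>0$ such that
$$\Lambda\sinh(\varphi_j/2)=w_j\sinh(D/2),\qquad\sum_j\varphi_j=D.$$
This is possible because the sum of the $\varphi_j$ defined by the first equation falls continuously from $\infty$ to $0$ as $\Lambda$ grows. Put $\Phi_j=\varphi_1+\dots+\varphi_j$ and $\Phi_0=0$, and consider the state
$$x_j=\Lambda\,\frac{e^{\Phi_j}-e^{\Phi_{j-1}}}{e^D-1},\qquad y_j=\Lambda\,\frac{e^{-\Phi_{j-1}}-e^{-\Phi_j}}{1-e^{-D}}.$$
It has $x_jy_j=w_j^2$ and $x=y=\Lambda$. By Proposition 1(c), the trader reaches it with $n$ swaps.

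Now raise the positions of AMMs $1,\dots,n$ by $D$, one at a time and at constant depth. After the $j$-th move, the aggregate reserves are $(\Lambda e^{\Phi_j},\Lambda e^{-\Phi_j})$. Thus $L$ is unchanged and every move is a GMM swap. At the end of the round the state is the same up to a change of units, so the round can be repeated.

After $R$ rounds the trader has used at most $n(R+1)\le k$ swaps, $\theta=T$ and $W=\Lambda$. Summing the equations that define the $\varphi_j$ and using the convexity of $\sinh$ on $[0,\infty)$,
$$\Lambda=\frac{\sinh(D/2)}{\sum_j\sinh(\varphi_j/2)}\le\frac{\sinh(D/2)}{n\sinh\frac{D}{2n}}=\frac1n\sum_{j=1}^n\cosh\frac{(n+1-2j)T}{2nR}.$$
Since $\sum_j(n+1-2j)^2=n(n^2-1)/3$, the upper bound follows from (5). Expanding the last sum also gives $\limsup_k k^2S_k\le\gamma(T)(n^2-1)/12$.

For the lower bound, let $w_i=1/n$. Take any strategy with final value $W$, and set $\sigma=\sqrt{2(W-1)}$. At every stage, (1) and (5) show that the variance of the $n$ positions is at most
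$$\frac1n\sum_i(\theta_i-\theta)^2\le2(L-1)\le\sigma^2.$$
Applying (1) with $u=T$ shows that the final mean position $U$ satisfies $U\ge T-\sigma$. Let $c=\sqrt{(n^2-1)/12}$. We claim that
$$\sigma\ge\frac{cU}{k+n}.\tag{6}$$

We may assume $U>0$. Interpolate each change of position linearly. For $u\in(0,U]$, let $p_i(u)$ be the position of AMM $i$ when the mean first equals $u$, and let
$$F(u)=\frac1n\sum_i\big(p_i(u)-u\big)^2.$$
The levels first reached during a given swap form an interval. There are at most $k$ such intervals, and their lengths $g$ sum to $U$.

On each interval, $p_i(u)-u$ has slope $n-1$ for the moving AMM and slope $-1$ for the others. So $F$ is a quadratic with leading coefficient $n-1$. The variance is convex along each interpolated move, so $F\le\sigma^2$ at both ends of the interval. Therefore
$$\int_0^UF\le\sigma^2U-\frac{n-1}6\sum g^3.$$

The levels first reached during a given rest period of a given AMM also form an interval. Over all AMMs there are at most $k+n$ of these, and their lengths $h$ sum to $(n-1)U$. The square of an affine function with slope $\lambda$ has integral at least $\lambda^2h^3/12$ over an interval of length $h$, the estimate familiar from scalar quantization. Hence
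$$\int_0^UF\ge\frac1{12n}\Big((n-1)^2\sum g^3+\sum h^3\Big).$$

By convexity, $\sum g^3\ge U^3/(k+n)^2$ and $\sum h^3\ge(n-1)^3U^3/(k+n)^2$. Combining the two estimates,
$$\sigma^2\ge\frac{U^2}{(k+n)^2}\left(\frac{n-1}6+\frac{(n-1)^2+(n-1)^3}{12n}\right)=\frac{c^2U^2}{(k+n)^2}.$$
This is (6). Since $U\ge T-\sigma$ and $c\le n$, we obtain $\sigma\ge cT/(k+2n)$. The lower bound and the limit follow. ∎

### 3.2 Arbitrage and MEV Sandwich Attacks

A victim sends $v$ units of $X$ and demands at least $m$ units of $Y$. All our results on sandwich attacks assume
$$0<v\le\alpha,\qquad0<m\le m_0\equiv\frac{\alpha v}{\alpha+v}.$$
Here $m_0$ is the initial reference quote, so $m=m_0$ means zero slippage tolerance. As in BHS, the order goes to an AMM with the best quote when it executes.

**Definition:** An *attack* consists of finitely many swaps before and after the victim's order, such that the victim receives at least $m$ and the attacker's net trade in $Y$ is zero. Its profit is the attacker's net gain in $X$. We write $P$ for the supremum of this profit.

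If the victim receives $m'$, the final reserve of $Y$ is $1-m'$. The profit is then
$$1+v-\frac{K_{\rm final}}{1-m'}.\tag{7}$$
An algorithm that guarantees $K_{\rm final}\ge1+\kappa$ therefore has $P\le\Pi(\kappa)$, where
$$\Pi(\kappa)=v-\frac{m+\kappa}{1-m}.$$

Under the CPMM, $P_{CPMM}=\Pi(0)$. Indeed $K\ge1$ always, and the attacker can move all AMMs to the position where AMM 1 quotes $m$ and then equalise the positions after the order. When $m=m_0$ there is no frontrunning, and $\Pi(0)$ is the ordinary arbitrage profit created by the order.

A second baseline is the best *elementary* sandwich, which frontruns and backruns in AMM 1 operated alone as a CPMM. It leaves that AMM with $\alpha-m$ units of $Y$, and earns
$$E=v-\frac{\alpha m}{\alpha-m}=\Pi\left(\frac{(1-\alpha)m^2}{\alpha-m}\right).$$
The quantity $\kappa^*=\beta vm$ will be central. It satisfies
$$\Pi(\kappa^*)=\frac{v-m-vm/\alpha}{1-m}=\frac{1-m/\alpha}{1-m}\,E\ \ge0,\tag{8}$$
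with equality exactly when $m=m_0$.

> **Toy example - Part 2: Arbitrage before the trade.**
>
> With the initial reserves of Part 1, a victim sends 44,444.44 UST and demands the full 10 ETH. Under the CPMM, the subsequent arbitrage earns 2,339 UST. Under the GMM it earns nothing.
>
> Suppose that an attacker first sends 21,637 UST to AMM 2 and receives 5.132 ETH. Both quotes of AMM 1 for the victim's order now equal 10 ETH, so the order executes on unchanged terms. The attacker then sends the 5.132 ETH to AMM 1 and receives 23,392 UST. The profit is 1,755 UST, just over three quarters of 2,339.

**Proposition 5.** *For any number and sizes of AMMs, $P_{GMM}=\Pi(\kappa_G)$, where*
$$\kappa_G=(1-\alpha)\left(\sqrt{4\alpha^2+vm}-2\alpha\right).$$
*If $n=2$ and $m=m_0$, an attack with two swaps attains this value.*

*Proof.* Suppose that the victim trades with AMM $i$ and receives $m'\ge m$. Rescale $X$ and $Y$ by reciprocal factors so that the other AMMs hold $(c,c)$ in total, where $c\ge1-w_i$. This preserves all depths and the product $vm'$.

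Let $(a,b)$ and $(a',b')$ be the reserves of AMM $i$ before and after the order, and let $M=\max\{a+b,a'+b'\}$. Since $ab,a'b'\ge w_i^2$, all four numbers lie between the roots of $z^2-Mz+w_i^2$. Hence
$$vm\le(a'-a)(b-b')\le M^2-4w_i^2.$$
Since $K$ never falls, $K_{\rm final}$ is at least both $(a+c)(b+c)$ and $(a'+c)(b'+c)$. Thus
$$K_{\rm final}\ge w_i^2+c^2+cM\ge1+(1-w_i)\left(\sqrt{4w_i^2+vm}-2w_i\right).$$
The last expression decreases in $w_i$, so it is at least $1+\kappa_G$. This proves $P_{GMM}\le\Pi(\kappa_G)$.

For the converse, define $d>0$ and $\psi$ by
$$2\alpha\sinh d=\sqrt{vm},\qquad e^\psi=\sqrt{v/m}.$$
Let $Z$ be the state with depths $w_i$ in which AMM 1 is at $\psi-d$ and all others are at $\psi$. Moving AMM 1 to $\psi+d$ takes in exactly $v$ and pays out exactly $m$. By Proposition 1(b) this is a GMM swap, and by (2), $K=1+\kappa_G$ both before and after it.

At $Z$ every other AMM quotes strictly less than $m$, since it has a higher position and no greater depth. Also, $m\le m_0$ implies $\psi-d\ge0$. So the aggregates at $Z$ satisfy $\theta_Z>0$ and $y_Z<1$.

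The attacker first uses Proposition 2 to raise $x$ to $e^{\theta_Z}$, with $K\to1$ as $N\to\infty$. By (1) and $L_i\ge w_i$, the state converges to the balanced state with depths $w_i$ and position $\theta_Z$. The attacker then sends the $n$ orders that lead from that balanced state to $Z$. GMM quotes are continuous, so the resulting state converges to $Z$.

After the victim's order, the attacker sells the $Y$ acquired, again using Proposition 2. Then $m'\to m$ and $K_{\rm final}\to1+\kappa_G$. To ensure $m'\ge m$, run this construction with a slightly larger $\tilde m$ in place of $m$; the inequalities $\theta_Z>0$ and $y_Z<1$ persist. Letting $N\to\infty$ and then $\tilde m\downarrow m$ in (7) gives $P_{GMM}\ge\Pi(\kappa_G)$.

If $n=2$ and $m=m_0$, then $\psi=d$, and one swap with AMM 2 reaches $Z$ exactly. It yields $(1-\alpha)(1-e^{-d})<\alpha(1-e^{-2d})$ units of $Y$. After the victim's order, sending these to AMM 1 at its CPMM quote would move it from $2d$ into $(0,2d)$, and so lower $L$. The GMM therefore applies $q_1$, and $K$ remains $1+\kappa_G$. ∎

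**Corollary 1.** *We have $\kappa_G<\kappa^*/4$ and $P_{GMM}>\frac34P_{CPMM}$. The factor $\frac34$ is approached when $m=m_0$ and $v\to0$. Moreover, $P_{GMM}>E$ whenever $m\ge m_0/2$.*

*Proof.* The first inequality is $\sqrt{4\alpha^2+vm}-2\alpha<vm/(4\alpha)$. Since $\Pi$ is affine and decreasing, (8) gives
$$P_{GMM}>\tfrac34\Pi(0)+\tfrac14\Pi(\kappa^*)\ge\tfrac34\Pi(0).$$
For $m=m_0$, the ratio $P_{GMM}/P_{CPMM}$ equals $1-\kappa_G/\kappa^*$, which tends to $3/4$ as $v\to0$. Finally, $m\ge m_0/2$ implies $v\le4m$. Then $\kappa^*/4\le(1-\alpha)m^2/(\alpha-m)$, which gives $P_{GMM}>E$. ∎

Thus, for slippage tolerances up to 50%, the best attack on the GMM earns more than the best elementary sandwich on the CPMM. This is consistent with the no-arbitrage result of BHS, which concerns cycles of swaps with no other order in between.

Their rebalancing step stops neither the alternating strategy of Proposition 3 nor the two-swap attack. Every swap involved is either made at a balanced state or priced at $q_1$. In both cases some AMM meets the reference quote, so rebalancing is never triggered.

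## 4 The Analysis of Admissible Algorithms

We now bound what any admissible algorithm can achieve. In this section and the next, fix $T_0>0$ and let $0<T\le T_0$. Statements involving $O(T/k)$ hold for all sufficiently small $T/k$, with constants and threshold depending only on $\alpha$ and $T_0$. They cover both a small price change with any number of swaps, and a fixed price change with many swaps.

**Proposition 6.** *Every admissible algorithm satisfies*
$$S_k\le\gamma(T)\,\frac{1-\alpha}{1-\alpha+\alpha k}\,\big(1+O(T/k)\big).$$

*Proof.* Write $\varepsilon=T/k$, $\tau=T/(k+\beta)$ and $t=e^\tau-1$. The trader makes $k$ swaps, each sending $tx$ to the AMM with the best quote.

By (4) with $w=\alpha$, each swap adds at most $8t^2/\alpha$ to $K$ as long as $K\le4$. Since $kt^2=O(\varepsilon)$, we have $1\le K\le1+O(\varepsilon)$ throughout. Applying (4) again, each swap adds at most $\beta\tau^2(1+O(\varepsilon))$.

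At the end, $x=e^{k\tau}=e^{T-\beta\tau}$ and $y=K/x$. By (1),
$$W-1=\cosh(\beta\tau)-1+\frac{K-1}2e^{\beta\tau}\le\frac{(\beta^2+k\beta)\tau^2}2\big(1+O(\varepsilon)\big)=\frac{\beta T^2}{2(k+\beta)}\big(1+O(\varepsilon)\big).$$
Divide by $\cosh T-1$, and note that $\beta/(k+\beta)=(1-\alpha)/(1-\alpha+\alpha k)$. ∎

**Proposition 7.** *Every admissible algorithm satisfies*
$$P\ge\Pi(\kappa^*)=\frac{1-m/\alpha}{1-m}\,E.$$

*Proof.* If $m=m_0$, the bound is zero and the attacker need not trade. Otherwise, let $z>1$ be such that a CPMM with reserves $(\alpha z,\alpha/z)$ quotes $m$ for $v$. By (3),
$$(z+v)(1/z-m)=1+\kappa^*.$$

Using Proposition 2, the attacker raises $x$ to $z$, leaving a product $K_N$ with $1\le K_N\le1+o(1)$. The aggregate position is then at most $\log z$, and some AMM has depth at least $\alpha$. The reference quote is therefore at least $m$, and the victim receives some $m'\ge m$.

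For large $N$ the attacker holds $1-K_N/z>0$ units of $Y$, and sells them using Proposition 2. Since the aggregate product is always at least one,
$$1>1-m'>K_N/z-m'\ge\frac1{z+v}.$$
So the sale multiplies $y$ by a bounded factor, and the error in Proposition 2 is uniform in $m'$. Hence
$$\frac{K_{\rm final}}{1-m'}\le\frac{(z+v)(K_N/z-m')}{1-m'}+o(1)\le\frac{(z+v)(K_N/z-m)}{1-m}+o(1),$$
where the second inequality uses $K_N/z<1$. The right side tends to $(1+\kappa^*)/(1-m)$, and (7) completes the proof. ∎

## 5 Properties of the Capped GMM

The GMM falls short of these bounds because it lets a single swap use the depth of the whole market. Trade preservation only requires the depth of the largest AMM. Let
$$s_j=\frac12\left(\frac{x_j}x+\frac{y_j}y\right),\qquad s=\max_js_j.$$
Thus $s_j$ is the share of AMM $j$ in the value of all reserves at the global price $y/x$.

**Definition:** Under the *capped Global Market Maker* (cGMM), AMM $i$ returns
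$$\min\left\{\frac{y_i\Delta}{x_i+\Delta},\ \frac{y\Delta}{x+\Delta/s}\right\}.$$
The *cGMM with rebalancing* resets the reserves of every AMM $j$ to $(s_jx,s_jy)$ before each swap, and then applies this formula.

Replacing $s$ by one gives the GMM. The reset consists of exchanges between AMMs at the global price, as in BHS, but it is carried out unconditionally. It leaves $x$, $y$ and every $s_j$ unchanged.

> **Toy example - Part 3: The cap.**
>
> Repeat the attack of Part 2 against the cGMM. After the frontrunning swap, $s=1/2$, and the victim is offered only 9.51 ETH. The order does not execute, and the attacker can only unwind at a loss. Without the attack, the victim still receives 10 ETH.

**Proposition 8.** *Neither version of the cGMM lowers any depth or admits a profitable cycle of swaps. The version with rebalancing is admissible. The version without it meets the reference quote for exactly the same states and orders as the GMM. Both versions satisfy*
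$$S_k\ge\gamma(T)\,\frac{1-\alpha}{1-\alpha+\alpha k}\,\big(1-O(T/k)\big),\qquad P\le\Pi(\kappa^*).$$

*Proof.* The inequality of arithmetic and geometric means gives $s_j\ge L_j/L$, so the reset lowers no depth. Swaps return at most the CPMM quote, so they lower no depth either. They also return at most $q_s$, so they raise $K$ by at least the amount in (3). A profitable cycle would lower $K$, and is thus impossible.

Since the $s_j$ sum to one and $s_j\ge w_j/L$,
$$\frac{\max_jL_j}L\le s\le1-\frac{1-\alpha}L.\tag{9}$$
By the left inequality, $q_s$ is at least the reference quote. After the reset the largest AMM quotes exactly $q_s$, which proves admissibility. Without the reset, the cGMM and the GMM both meet the reference quote exactly when some CPMM quote does.

We turn to impermanent losses. Let $\varepsilon=T/k$. It suffices to consider strategies whose final value satisfies $W-1\le\beta T^2/(2(k+\beta))$, since all others already obey the bound. For these, $1\le L\le W=1+O(\varepsilon)$ at every stage. By (9),
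$$s\le\bar s\equiv1-\frac{1-\alpha}W=\alpha+O(\varepsilon).$$

Let $t_1,t_2,\dots$ be the relative sizes $\Delta/x$ of the swaps that send $X$. Let $u$ be the point of $[0,T]$ closest to the final position $\theta$. Swaps that send $Y$ lower $x$, so at the end $\sum_jt_j\ge\log x\ge\theta$. Hence $\sum_jt_j\ge u$. By (3), $K\ge1$ and the Cauchy–Schwarz inequality,
$$K_{\rm final}-1\ge(1-\bar s)\sum_j\frac{t_j^2}{\bar s+t_j}\ge\frac{(1-\bar s)\big(\sum_jt_j\big)^2}{k\bar s+\sum_jt_j}\ge\frac{(1-\bar s)u^2}{k\bar s+T}\ge\big(1-O(\varepsilon)\big)\frac{\beta u^2}k.$$
Using $L-1=(K-1)/(L+1)$ and (5),
$$W-1\ge L-1+\frac{(T-u)^2}2\ge\frac{1-O(\varepsilon)}2\left(\frac{\beta u^2}k+(T-u)^2\right).$$
The last bracket is at least $\beta T^2/(k+\beta)$ for every $u$. This proves the bound on $S_k$.

Finally, consider any attack, and let $L\ge1$ be the aggregate depth just before the victim's order. The order executes only if $q_s(v)\ge m$. By (3) and (9),
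$$K_{\rm final}\ge L^2+\frac{1-s}s\,vm\ge L^2+\frac{(1-\alpha)vm}{L-1+\alpha}.$$
The derivative of the right side in $L$ is at least $2-vm/\alpha^2$, which is positive because $m<v\le\alpha$. Its minimum is therefore at $L=1$, where it equals $1+\kappa^*$. By (7), $P\le\Pi(\kappa^*)$. ∎

Combining Propositions 6, 7 and 8 gives our main conclusion.

**Corollary 2.** *For any number and sizes of AMMs, with $0<T\le T_0$ and $T/k$ small, and with $0<v\le\alpha$ and $0<m\le m_0$,*
$$\sup_{\rm admissible}S_k=\gamma(T)\,\frac{1-\alpha}{1-\alpha+\alpha k}\,\big(1+O(T/k)\big),\qquad\min_{\rm admissible}P=\frac{v-m-vm/\alpha}{1-m}.$$
*The cGMM with rebalancing attains the first value up to the stated factor, and the second exactly.*

In particular, the cGMM leaves no profitable attack on an order with zero slippage tolerance. The largest admissible reduction of $P$ from its CPMM value is $\kappa^*/(1-m)$, and by Corollary 1 the GMM achieves less than a quarter of it.

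## 6 Numerical Evaluation

Table 1 evaluates the formulas for two equal AMMs in the limit of small price changes.

| Number of swaps $k$ | 1 | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| CPMM | 50% | 0 | 0 | 0 | 0 | 0 |
| GMM | 50% | 10% | 3.8% | 1.2% | 0.28% | 0.07% |
| cGMM with rebalancing (optimal) | 50% | 33.3% | 25% | 16.7% | 9.1% | 4.8% |

*Table 1: The fraction $S_k$ of the impermanent loss that is saved.*

Gas costs need not restore the protection of the GMM. BHS measure a cost of 1.82 dollars per swap with two AMMs. At 1.82 UST per swap, Proposition 3 shows that the trader in Part 1 of the toy example chooses 16 swaps. The GMM then saves about 15 of the 14,360 UST.

Table 2 considers an order of 40,000 UST with the same initial reserves. The last row lets the victim receive as little as in the sandwich example of BHS, where the elementary attack on the GMM earns 811 UST.

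| Minimum output | CPMM, elementary | CPMM, any attack | GMM, any attack | Admissible optimum |
|---|---|---|---|---|
| 9.0909 ETH (no tolerance) | 0 | 1,905 | 1,429 | 0 |
| 9 ETH (1% tolerance) | 440 | 2,304 | 1,833 | 419 |
| 6.9565 ETH | 10,093 | 11,171 | 10,811 | 9,730 |

*Table 2: Supremum of the attacker's profit in UST, before gas costs.*

## 7 Conclusion

We have determined how far shared reserve information can protect fee-free AMMs that start at a common price, subject to trade preservation and nondecreasing depths. The best saving of impermanent loss decays as $1/k$, while that of the GMM is $O(1/k^2)$. The additional attack profit created by fragmentation can be removed entirely. Almost all of the ordinary sandwich profit on a small order cannot.

The improvement has a cost. Under the GMM, a trader whose swap brings prices together can receive more than the cGMM would pay. The cGMM with rebalancing keeps that difference for liquidity providers, while still meeting the reference quote.

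Some questions remain. We have not found the exact GMM constant for three or more unequal AMMs, or the best sandwich attack with a fixed number of swaps and positive tolerance. Our bounds also do not cover fees, batching or oracle prices that depart from the reference quote. Corollary 2 shows that protection beyond these bounds requires giving up admissibility or leaving this model.
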